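\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\begin{document}

\title{With Fixed Polarity and No Clause Recording,\\ 1UIP Backjumping Can Be\\ Exponentially Weaker than DLL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Dershowitz and Nadel proved that adding 1UIP-based Conflict-Directed Backjumping (CDB) to DLL leaves the size of shortest refutations unchanged. Their proof chooses the value tried first at each decision, which is irrelevant to DLL itself on unsatisfiable formulas. We show that this choice is worth an exponential factor. Consider a solver that uses Boolean Constraint Propagation (BCP), Non-Chronological Backtracking (NCB) and CDB, records no clauses, and always tries 0 first. We construct formulas on $n$ variables that DLL with BCP refutes with at most $n$ branchings under every heuristic, while this solver meets at least $2^{\sqrt{n/8}}$ conflicts under every variable selection, propagation order and restart policy. Without NCB, another family gives $2^{\Omega(n)}$. The latter bound extends to phase saving with initial phase 0 and, in expectation and without restarts, to random values. The loss is at most linear if CDB is removed, and at most quasi-polynomial if values are chosen freely.
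\end{abstract}

\section{Introduction}

Complete solvers for propositional satisfiability descend from the backtracking procedure DLL~\cite{dll}. Since GRASP~\cite{grasp} and Chaff~\cite{chaff}, they combine it with four techniques: (1) Boolean Constraint Propagation (BCP); (2) Non-Chronological Backtracking (NCB); (3) 1UIP-based Conflict-Directed Backjumping (CDB); and (4) Conflict Clause Recording. Dershowitz and Nadel~\cite{DN} separated these techniques, so that each can be attached on its own to a basic algorithm, the SAT Solver Skeleton (SSS).

A solver can be regarded as a proof system whose proofs are its invocations. We say that it \emph{p-simulates} DLL if its shortest invocation on an unsatisfiable formula is polynomial in the shortest invocation of DLL and the number of variables. It is shown in~\cite{DN} that BCP costs at most a linear factor, that SSS+NCB and SSS+CDB are exactly as strong as DLL and tree-like resolution (TLR), and that SSS+BCP+NCB+CDB is no stronger than DLL. No converse is given for this last solver, which is Chaff's conflict analysis without recording. We call it the \emph{tree-like solver}.

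A decision consists of a variable and a value. On an unsatisfiable formula DLL explores both values, so their order does not affect its shortest refutation (see~\cite[Theorem~18]{Li}). Resolution is similarly tolerant: it still p-simulates TLR when one premise of every inference must be a negative clause~\cite{BP07,JT}. The proof for CDB in~\cite[Proposition~6]{DN}, however, works by exchanging the two values of a decision. We ask whether the simulation survives when the value is prescribed, as it is in practical solvers.

It fails by an exponential factor. The table gives our results for solvers that always try 0 first, on formulas with $n$ variables. Both lower bounds are for formulas with $O(n)$ clauses, of unbounded width, and TLR refutations of size $O(n)$. They hold for every variable selection, propagation order and restart policy.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
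\hline
Enhancements of SSS & Shortest invocation & \\
\hline
any subset of BCP, NCB & p-simulates DLL & Prop.~\ref{p:nocdb}\\
CDB, or BCP+CDB & can have size $2^{\Omega(n)}$ & Prop.~\ref{p:chrono}\\
BCP+NCB+CDB & can have size $2^{\Omega(\sqrt n)}$ & Prop.~\ref{p:main}\\
NCB+CDB & not settled here & \\
\hline
\end{tabular}
\end{center}

The third line is our main result. It separates the \emph{best} such invocation of the tree-like solver from the \emph{worst} invocation of DLL+BCP. A bound of $2^{\Omega(n^{\varepsilon/2})}$ remains if $n^{1-\varepsilon}$ decisions may try 1 first. For SSS+BCP+CDB we also treat phase saving~\cite{PD07} and, without restarts, random values. Some restriction on values is necessary for an exponential gap, since with free values the tree-like solver simulates DLL quasi-polynomially (Proposition~\ref{p:free}).

Most earlier work concerns solvers that record clauses. With restarts and free decisions they p-simulate general resolution~\cite{PD11,AFT}, though a linear overhead is unavoidable~\cite{VLFKG}. Exponential lower bounds on formulas with short proofs are known when the choice of \emph{variables} is restricted, to a static order with particular learning schemes~\cite{MPR} or to VSIDS-like heuristics~\cite{Vin}. Free variables with random values were studied in~\cite{AHI,Li}, where the lower bounds are for satisfiable formulas. Elffers et al.~\cite{Elf} prove trade-offs between time and the number of recorded clauses. Closest in spirit is Baker's observation~\cite{Baker} that dynamic backtracking can be exponentially slower than plain backtracking, because it interferes with the variable ordering heuristic. In our examples no variable ordering helps.

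Section~\ref{sec:def} recalls the solvers. Section~\ref{sec:cdb} treats CDB without NCB, and Section~\ref{sec:tree} treats the tree-like solver. Section~\ref{sec:upper} proves the two upper bounds, and Section~\ref{sec:concl} concludes.

\section{Definitions}
\label{sec:def}

The input is an unsatisfiable CNF formula on $n$ variables that does not contain the empty clause. A clause is \emph{unit} if one of its literals is unassigned and the others are false. The \emph{size} of a TLR refutation is its number of resolvents.

The solver maintains a stack of \emph{levels}, called the \emph{trail}. As in~\cite{DN}, each level assigns one variable. A level is \emph{left} when created and \emph{right} once flipped, and a right level carries a \emph{parent clause} that implies its value. For $j\ge1$, \emph{block} $j$ consists of the $j$th left level and the right levels up to the next left one. Block 0 consists of the right levels before the first left one. Thus our blocks are Chaff's decision levels.

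Algorithm~\ref{alg} restates SSS and its enhancements. For NCB we take Chaff's version, which returns to the end of a block; this is the version with the optional step in~\cite{DN}.

\begin{algorithm}[t]
\caption{SSS. A bracketed instruction is executed only if that enhancement is used.}
\label{alg}
\begin{enumerate}
\item \textbf{Decide.} Append a left level that assigns an unassigned variable.
[BCP: if some input clause is unit, the new level must falsify such a clause.]
If no input clause is falsified, repeat Step~1. Otherwise let $C$ be a falsified input clause and go to Step~2.
\item \textbf{Flip.}
[NCB: let $j$ be the highest block with a variable of $C$ other than the top variable, or 0 if there is none. Delete the levels between block $j$ and the top level.]
Negate the value of the top level, mark it right, and make $C$ its parent. If no input clause is falsified, go to Step~1. Otherwise let $C$ be a falsified input clause and go to Step~3.
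\item \textbf{Backtrack.} If the top level is right and its variable occurs in $C$, replace $C$ by its resolvent with the parent. Delete the top level. If the trail is empty, return unsatisfiable.
[CDB: if the new top level is right, lies in a block $j\ge1$, and assigns the only variable of $C$ in that block, delete the rest of the block and mark this level left.]
If the top level is left and its variable occurs in $C$, go to Step~2. Otherwise repeat Step~3.
\end{enumerate}
\end{algorithm}

An \emph{invocation} is a complete run, with any choice of decisions, unit clauses and falsified clauses. Its \emph{size} is its number of decisions. A \emph{conflict} occurs whenever a falsified input clause is found, and a conflict found in Step~2 is a \emph{dead end}. Every conflict but the last leads to a flip, and every flip uses up a left level. So the size is at least the number of conflicts minus one.

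A decision dictated by BCP is a \emph{propagation step}; all other decisions are \emph{free}. A \emph{restart} may be made whenever a free decision is due, and deletes any number of top blocks other than block~0. Without restarts the size is less than $2^n$, because the string of left and right marks increases lexicographically from each decision to the next.

An invocation is \emph{negative} if every free decision assigns 0. Under \emph{phase saving}, a free decision assigns the most recent value of its variable, or 0 if there is none. Under \emph{random values}, the solver chooses the variable, knowing the whole past, and a fair coin then gives the value.

With BCP, the algorithm takes a familiar form. Call a trail \emph{saturated} if no input clause is unit or falsified. The trail below each free decision is saturated. Hence a propagation step simply appends an implied literal to the top block. At a dead end in a top block $\ell\ge1$, the falsified clause has at least two variables in that block. With CDB, the solver resolves in reverse trail order until one such variable remains. The result is the \emph{1UIP clause}. The solver then deletes block $\ell$ and \emph{asserts} the remaining literal, that is, appends it to a lower block. With NCB this is the highest block containing another variable of the clause, or block 0, and the blocks in between are deleted. Without NCB it is block $\ell-1$. A dead end in block~0 ends the invocation. A \emph{round} is a free decision or an assertion, together with the propagation steps that follow it.

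\section{SAT Solver Skeleton with 1UIP-based CDB}
\label{sec:cdb}

We start without NCB. For $m\ge2$, let $G_m$ consist of the clause $W=x_1\lor\dots\lor x_m$ and the binary clauses
\[
\lnot x_i\lor y_i,\qquad \lnot x_i\lor\lnot y_i\qquad(1\le i\le m).
\]
It has a TLR refutation of size $2m$. A negative invocation sets $x_i$ to 1 only after refuting $x_i=0$. It then derives the clause $\lnot x_i$, and CDB discards the work already done in the current block. We show that this waste compounds, whatever variables are chosen.

\begin{proposition}\label{p:chrono}
On $G_m$, there are at least $\frac35\left(\frac54\right)^m$ conflicts
\begin{enumerate}
\item[(a)] in every negative invocation of SSS+CDB or SSS+BCP+CDB, with or without restarts;
\item[(b)] in every invocation of SSS+BCP+CDB with phase saving, with or without restarts;
\item[(c)] in expectation, for every strategy of SSS+BCP+CDB with random values and without restarts.
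\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use only the assumption that no free decision sets an $x_i$ to 1. A level \emph{opens} pair $i$ if it is the lowest level that assigns $x_i$ or $y_i$. Let $u(d)$ be the number of pairs not opened by levels $1,\dots,d$, and put $p(d)=(5/4)^{u(d)}$. Call a clause \emph{main} if its derivation uses $W$. The only other clauses that can arise are the binary input clauses and the units $\lnot x_i$.

Suppose that $C$ is main in Step~3 and that a decision, still on the trail as a left level $e$, opens pair $i$. Then \emph{$C$ contains a variable of pair $i$}. Indeed, the whole derivation of $C$ was built above $e$, so the variable of $e$ is never a pivot in it. If $x_i$ is never a pivot, it survives from $W$. Otherwise $e$ assigns $y_i$, and the derivation uses a binary clause of pair $i$, whose $y_i$-literal survives. It follows that a main clause never skips an opening left level. It also follows that if CDB, applied to a main clause, deletes such a level, then it replaces $y_i$ by $x_i$.

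We count with coins. Each conflict in $W$ adds a coin to a purse. A flip moves the contents of the purse onto the flipped level. In Step~3, the coins of a level return to the purse when the level is deleted or marked left. A restart discards the coins of the levels it deletes. We maintain two invariants:
\begin{enumerate}
\item[(I1)] a right level $d$ that opens a pair holds at least $p(d)/4$ coins;
\item[(I2)] a right level $d$ with a main parent holds at least $p(d)$ coins.
\end{enumerate}
Since $\lambda+\frac14\ge\frac54\lambda$ for $\lambda\le1$, (I1) gives the following.
\begin{enumerate}
\item[$(*)$] Let $\lambda\le1$. If the purse holds at least $\lambda p(d)$, and level $d$ is right or opens nothing, then after collecting level $d$ it holds at least $\lambda p(d-1)$.
\end{enumerate}
We check the invariants at each flip, according to the new parent $C$.

\emph{$C$ is a binary input clause.} Both its variables are assigned, so the flipped level opens nothing, and there is nothing to check.

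\emph{$C=\lnot x_i$.} This clause came from resolving on $y_i$, so $x_i=1$ at an earlier level $e$ that opens pair $i$. Level $e$ is right, and its parent contains $x_i$, so the parent is main. Backtracking reaches $e$, which holds at least $p(e)=\frac45p(e-1)$ coins. If $e$ is in block 0, the invocation ends without another flip, and by $(*)$ the purse finally holds at least $\frac45p(0)$. Otherwise CDB applies. Let $g$ be the left level of the block. By $(*)$ the purse holds at least $\frac45p(g)$. The level that replaces $g$ opens a pair, so $p(g)$ does not increase, and (I1) holds.

\emph{$C$ is main.} By the previous case, a unit clause meets a main parent only in block 0, after which there is no flip. So $C$ became main in one of two ways. Either $W$ was falsified at a level $d$, and the purse held at least $1=p(d)$. Or a binary input clause was resolved with the main parent of a level $d$ that opens nothing, and the purse held at least $p(d)=p(d-1)$. From then on $(*)$ applies with $\lambda=1$, as no opening left level is skipped. If CDB replaces a left level $g$, then $p(g)$ does not increase, by the observation above. So the flipped level $d$ receives at least $p(d)$ coins.

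The same cases show that the last backtracking phase ends with at least $\frac45p(0)=\frac45(5/4)^m$ coins.

(b) On a saturated trail no $x_i$ is 1, at least two of them are unassigned, and $y_i$ is unassigned whenever $x_i$ is. A round affects only the pair of its first literal, unless $W$ becomes unit and forces $x_i=1$ in another pair. So $y_i$ is unassigned whenever a flip sets $x_i$ to 1. The ensuing dead end yields $\lnot x_i$, and either the invocation ends or CDB resets $x_i$ to 0 before the next free decision. Hence no free decision sets an $x_i$ to 1, and the proof of (a) applies.

(c) A free decision on $x_i$ at level $d$ now always opens pair $i$. Give the level a bonus of $p(d)/4$ coins if its value is 1, and a debt of $p(d)/4$ if it is 0. In the first case the level is flipped with parent $\lnot x_i$ before the next free decision, and the bonus ensures (I1).

A level $g$ with a debt is never skipped: its variable occurs in every main clause derived above it, and no free decision is made while some $x_j$ is 1. It pays its debt in one of two ways. It may be flipped by a main clause, and then it keeps at least $\frac34p(g)$. This weakens (I2) only for opening levels with $x_i=1$, so it only changes $\frac45$ to $\frac35$ in the case of a unit clause. Or it may be replaced by CDB in that case, and then the new level keeps at least $(\frac35-\frac14)p(g)\ge p(g)/4$.

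At the end all debts are paid. Thus the number of conflicts, plus bonuses, minus debts, is at least $\frac35(5/4)^m$. The bonuses minus the debts form a sum of boundedly many terms, each of conditional mean zero, so their expectation is zero.
\qed
\end{proof}

Since $G_m$ has $2m$ variables, the bound is optimal up to the constant in the exponent.

\section{A Tree-Like SAT Solver with Fixed Polarity}
\label{sec:tree}

NCB makes $G_m$ easy: each literal $\lnot x_i$ is asserted in block 0 and never lost. To defeat NCB we must keep its jumps short. We replace each pair by a long row of implications, and let the formula count the solver's decisions. Whenever the count reaches an even number, BCP falsifies the next segment of every row. Later conflicts stop at this segment, so their results are asserted no lower than the block that falsified it.

The difficulty is that the solver may branch on the variables of the counter itself. In a usual encoding, a single decision on an output would simulate a large count. We need a counter on which every decision is worth at most one.

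\subsection{A Counter That Counts Its Own Wires}

Fix $K\ge2$. There is a \emph{wire} $w_{k,j}$ for all $1\le j\le k\le K$. The $k$ wires with first index $k$ form \emph{layer} $k$, and the wires of layer $K$ are the \emph{inputs}. For $1\le j\le k<K$ we have two \emph{rules}, each with a body and a head:
\[
\text{(R1)}\ \ \{w_{k+1,j+1}\}\Rightarrow w_{k,j},
\qquad
\text{(R2)}\ \ \{w_{k+1,1},\dots,w_{k+1,j}\}\Rightarrow w_{k,j}.
\]
Each layer performs one pass of bubble sort. Sorting networks are a standard way to count in CNF~\cite{ES}; here we read a threshold from a whole layer rather than from one output.

For a set $X$ of wires, let $\mathrm{cl}(X)$ be its closure under (R1) and (R2). Let $\mu(X)$ be the largest number of wires that $\mathrm{cl}(X)$ has in one layer. Clearly $\mu$ is monotone and $\mu(\emptyset)=0$.

\begin{proposition}\label{p:counter}
(a) $\mathrm{cl}(X)$ contains layer $t$ if and only if $\mu(X)\ge t$.
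(b) $\mu(X\cup\{w\})\le\mu(X)+1$ for every wire $w$.
\end{proposition}

\begin{proof}
For a subset $Y$ of layer $k+1$, let $D(Y)$ be the set of heads of rules whose bodies lie in $Y$. If $Y$ is the whole layer, so is $D(Y)$. Otherwise let $q$ be the first index missing from $Y$. Then $D(Y)$ consists of the wires $w_{k,j}$ with $j<q$, and those with $j\ge q$ and $w_{k+1,j+1}\in Y$. In both cases $|D(Y)|=\min(|Y|,k)$.

If $\mathrm{cl}(X)$ has at least $t$ wires in some layer, it therefore has at least $t$ in each lower layer down to layer $t$. This proves (a), the converse being trivial. Next, if $Y\subseteq Y'$ differ in at most one wire, then so do $D(Y)\subseteq D(Y')$. By downward induction from the layer of $w$, the closures of $X$ and $X\cup\{w\}$ differ in at most one wire per layer. This proves (b).
\qed
\end{proof}

\subsection{The Formula}

Let $S,M\ge1$, $K=2S$ and $L=SM$. Introduce \emph{cells} $c_{r,i}$ for $1\le r\le K$ and $1\le i\le L$, where $c_{r,L}$ is identified with the input $w_{K,r}$. Cells and wires are called \emph{nodes}. They are partitioned into $K$ \emph{rows}, row $r$ being the sequence
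\[
c_{r,1},\ \dots,\ c_{r,L}=w_{K,r},\ w_{K-1,r-1},\ \dots,\ w_{K-r+1,1}.
\]
We write $z^-$ for the predecessor of $z$ in its row. All wires of a row follow from its input by (R1). For a set of nodes, $\mu$ refers to the wires in the set.

\emph{Segment} $s$ consists of the cells $c_{r,i}$, in all rows, with $(s-1)M<i\le sM$. We add a third kind of rule:
\[
\text{(R3)}\ \ \text{layer }2s\Rightarrow c,\qquad\text{for $1\le s<S$ and every cell $c$ of segment $s$.}
\]
Note that no input is the head of a rule.

The formula $H_{S,M}$ has two variables $z',z''$ for each node $z$, and these clauses:
\begin{enumerate}
\item the \emph{twin clauses} $z'\lor\lnot z''$ and $\lnot z'\lor z''$, for each node $z$;
\item the \emph{link} $\lnot z'\lor\lnot z''\lor(z^-)'$, for each node $z$, without the last literal if $z$ is first in its row;
\item the \emph{rule clause} $\lnot z'\lor\bigvee_{b\in B}(b'\lor b'')$, for each rule $B\Rightarrow z$;
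\item the \emph{goal} $\bigvee_{z}(z'\lor z'')$, where $z$ ranges over the inputs.
\end{enumerate}
Doubling the variables makes links and rules propagate in one direction only. There are $n=4S^2(M+1)-2S$ variables and $O(n)$ clauses, each of width at most $4S$.

\begin{proposition}\label{p:easy}
$H_{S,M}$ has a TLR refutation of size at most $2n$. Every invocation of plain DLL with BCP on it makes at most $n$ free decisions.
\end{proposition}

\begin{proof}
From $\lnot(z^-)'$, a link and a twin clause give either of $\lnot z'$ and $\lnot z''$ in two steps. So each of the $2K$ literals of the goal can be removed in at most $2L$ steps, and $4KL\le2n$.

Setting any variable to 1 propagates down its row to a conflict. Hence at most one branch of each free decision contains further free decisions, and all of them lie on a single path.
\qed
\end{proof}

\subsection{Rounds and Descents}

Fix an invocation of the tree-like solver on $H_{S,M}$, with arbitrary decisions and restarts. A node is \emph{false} if one of its variables is 0. Call a trail \emph{clean} if it assigns only zeros, the two variables of each false node are assigned in the same block, the false nodes are closed under (R1)--(R3), and some input is unassigned. A clean trail is saturated, and the empty trail is clean.

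\begin{proposition}\label{p:round}
Let a round start on a clean trail by assigning a variable of node $z$.
\begin{enumerate}
\item[(a)] Suppose the value is 0. If $z$ is the last unassigned input, the round reaches a dead end, and the first resolvent is the goal without the other variable of $z$. Otherwise the round falsifies $z$, closes the false nodes under the rules, and ends in a clean trail.
\item[(b)] Suppose the value is 1. Let $u$ be the earliest node in the row of $z$ such that all nodes from $u$ to $z$ are unassigned. Then $u$ is a cell. The round propagates ones from $z$ down to $u$ and reaches a dead end there. The first resolvent is $\lnot u^*\lor(u^-)'$, where $u^*$ is the variable of $u$ assigned first. The second literal is absent if $u$ has no predecessor.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) While all values are 0, no link is unit, and twin and rule clauses can only imply zeros. Since inputs are not heads, the goal becomes unit only if $z$ is the last unassigned input. In that case the goal and a twin clause imply opposite values for the other variable of $z$. Whichever is used as the parent, the other is the only falsified clause.

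(b) If $u$ were a wire outside layer $K$, then (R1) would have falsified it, as $u^-$ is false. So $u$ is a cell.

When the round starts, the goal contains an unassigned node, and so does the body of every rule whose head is not false. As the round proceeds, that node either keeps two unassigned variables or has a variable equal to 1. So the goal and the rule clauses are never unit or falsified. Twin clauses and links alternate until $u^*$ is set to 1. Then a twin clause and the link of $u$ imply opposite values for the other variable of $u$. Their resolvent is the stated clause.
\qed
\end{proof}

Every round starts either where a round without a dead end finished, or on a trail at which an earlier free decision was made. By induction, every round starts on a clean trail.

Consider case (b) in a block $\ell\ge1$. There are two possibilities.
\begin{enumerate}
\item \emph{The node $u^-$ is absent or lies below block $\ell$.} Then the first resolvent is the 1UIP clause. The solver asserts $u^*=0$ in the block of $u^-$, or in block 0 if $u^-$ is absent. We say that it \emph{learns} the cell $u$. This always happens after a free decision with value 1, which starts a new block.
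\item \emph{The node $u^-$ lies in block $\ell$.} Then the round began by asserting a variable $v$ with some parent $C$. While the ones of the round are being resolved, the clause contains $(u^-)'$ and another variable of block $\ell$. So the analysis continues at least until it obtains
\begin{equation}\label{eq:pass}
(C\setminus\{v\})\cup\{(u^-)'\}.
\end{equation}
\end{enumerate}

A \emph{descent} starts with a dead end of type (a) and lasts until a cell is learned or the invocation ends. The parent of a zero is a twin clause, a rule clause or the clause of a learned cell, and each of these has exactly one negative literal. Hence, starting from the goal and using~\eqref{eq:pass}, every 1UIP clause of a descent has only positive literals, except the one that learns a cell. All further rounds of the descent are therefore of type (b). Each of them starts on an initial sequence of blocks of the trail with which the descent began.

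Every cell is learned by a descent or by a free decision with value 1, and the invocation ends in a descent. For a given descent, let $Z_F$ be the set of nodes that are false in blocks $0,\dots,F$ when it begins. For the top block, $\mu(Z_F)=K$. The key fact is that any smaller even count stops the descent.

\begin{proposition}\label{p:barrier}
If $\mu(Z_F)=2s$ with $0\le s<S$, then every dead end of the descent lies in a block above $F$.
\end{proposition}

\begin{proof}
Put $Z=Z_F$. Block $F$ is not the top block, so $Z$ is closed under the rules. By Proposition~\ref{p:counter}(a), it contains segments $1,\dots,s$.

Let $\hat z=z$ for a wire $z$, and let $\hat z$ be the input of its row for a cell $z$. For a clause $C$ of positive literals, let $\hat C$ be the set of all $\hat z$ such that $z\notin Z$ and $z$ has a variable in $C$. We claim that every such clause obtained by the descent in a block above $F$ satisfies
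\begin{equation}\label{eq:inv}
\mu(Z\cup\hat C)\ge2s+2.
\end{equation}
The first resolvent mentions every input, so it gives the value $K\ge2s+2$. Each later clause arises by replacing a variable of a node $z\notin Z$ in one of five ways.
\begin{enumerate}
\item By a twin clause. Then $\hat C$ is unchanged.
\item By the clause of (R1) or (R2). Then $z$ remains in the closure of $Z\cup\hat C$.
\item By the clause of a learned cell. Then $z^-$ is a cell in the same row and block as $z$, so $\hat C$ is unchanged.
\item As in~\eqref{eq:pass}. Then $u^-$ is a cell in the row of $z$ and outside $Z$. So $\hat C$ contains the input of this row, whose closure contains $\hat z$.
\item By the clause of (R3). Since $z\notin Z$, its segment $t$ exceeds $s$. The new clause mentions all of layer $2t$, which gives~\eqref{eq:inv} directly.
\end{enumerate}
This proves the claim. To reach a block $\le F$, the descent must assert a literal there from such a clause $C$. All other variables of $C$ then belong to nodes of $Z$, so $|\hat C|\le1$. Proposition~\ref{p:counter}(b) gives $\mu(Z\cup\hat C)\le2s+1$, contradicting~\eqref{eq:inv}.
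\qed
\end{proof}

So a descent can pass an even count only if a single block jumps over that count. Such a block is expensive to build. Say that a descent has \emph{type} $s\ge1$ if it learns a cell of segment $s$. The last descent has type 0.

\begin{proposition}\label{p:cost}
A descent of type $s<S$ deletes a block in which, for some row $r$, all the cells $c_{r,i}$ with $sM<i\le L$ were learned.
\end{proposition}

\begin{proof}
If $s=0$, put $F=0$ and $Z_{-1}=\emptyset$. The descent reaches block 0, so $\mu(Z_0)\ge1$ by Proposition~\ref{p:barrier}.

If $s\ge1$, let $F$ be the first block with $\mu(Z_F)\ge2s$. The last round of the descent starts on a clean trail on which a cell of segment $s$ is unassigned. By (R3), that trail has $\mu<2s$, so it ends below block $F$. Hence $F\ge1$, the descent deletes block $F$, and Proposition~\ref{p:barrier} gives
\[
\mu(Z_{F-1})\le2s-1,\qquad\mu(Z_F)\ge2s+1.
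\]

In both cases block $F$ was built by rounds of type (a). They started with learned cells, except for one free decision if $F\ge1$. After each round the count is $\mu(Z_{F-1}\cup X)$, where $X$ is the set of starting nodes so far. Take the first $X$ for which this exceeds $2s$.

If $F=0$, then $X$ contains a wire. If $F\ge1$, the count has risen by at least two. The wires in the row of the decision all follow from one input, so together they account for at most one, and $X$ contains a wire in another row. In either case we have a learned wire, necessarily an input $c_{r,L}$, and no node of row $r$ was decided in block $F$.

Before $c_{r,L}$ was learned, blocks $0,\dots,F$ had count at most $2s$. So (R3) had not falsified any cell $c_{r,i}$ with $i>sM$ in them. The predecessor of a learned cell lies earlier in the same block. By downward induction on $i$, each $c_{r,i}$ with $i>sM$ lies in block $F$ and was neither decided nor implied by a rule. Therefore it was learned.
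\qed
\end{proof}

\subsection{The Power of the Tree-Like Solver}

\begin{proposition}\label{p:main}
An invocation of SSS+BCP+NCB+CDB on $H_{S,M}$, with or without restarts, in which $P$ free decisions assign 1 has at least
\[
(M+1-P)\,(M+1)^{S-1}
\]
dead ends. In particular, every negative invocation on $H_{S,1}$ has at least $2^S\ge2^{\sqrt{n/8}}$ dead ends.
\end{proposition}

\begin{proof}
Let $N_s$ be the number of descents of type $s$, so $N_0=1$. Let $P_s$ be the number of free decisions with value 1 that learn a cell of segment $s$. Cells of segment $t\ge1$ are learned $N_t+P_t$ times in all. By Proposition~\ref{p:cost}, each descent of type less than $t$ deletes at least $M$ of these assignments. No assignment is deleted twice, so
\[
N_t+P_t\ge M\,(N_0+\dots+N_{t-1})\qquad(1\le t\le S).
\]
With $B_t=N_0+\dots+N_t$, this reads $B_t\ge(M+1)B_{t-1}-P_t$. Hence
\[
B_S\ge(M+1)^S-\sum_{t=1}^S P_t\,(M+1)^{S-t}\ge(M+1-P)(M+1)^{S-1}.
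\]
Each descent contains a dead end. For $M=1$ we have $n<8S^2$.
\qed
\end{proof}

\begin{corollary}
For every $0<\varepsilon<1$ there are infinitely many formulas $H_{S,M}$ on which every invocation of the tree-like solver with at most $n^{1-\varepsilon}$ free decisions of value 1 has size $2^{\Omega(n^{\varepsilon/2})}$. On the same formulas, some invocation makes at most $n/2$ free decisions, all of value 1.
\end{corollary}

\begin{proof}
Take $M=\lceil(8S^2)^{(1-\varepsilon)/\varepsilon}\rceil$. Since $n\le8S^2M$, we have $n^{1-\varepsilon}\le M$ and $S=\Omega(n^{\varepsilon/2})$, and Proposition~\ref{p:main} applies. For the second claim, repeatedly set the first unassigned cell of some row to 1. Each such cell is learned in block 0, and there are $KL\le n/2$ cells.
\qed
\end{proof}

\section{Solvers That Simulate DLL}
\label{sec:upper}

We now show that an exponential gap needs both CDB and a restriction on values. Throughout this section the formula has $n$ variables and a TLR refutation of size $T$.

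\subsection{Fixed Polarity without CDB}

The following proof reorders variables but never exchanges values. Chen and van Beek~\cite{CvB} used reordering in a similar way to remove backjumps in constraint satisfaction.

\begin{proposition}\label{p:nocdb}
SSS with any subset of BCP and NCB has a negative invocation with at most $T$ free decisions. Its size is at most $T$ without BCP, and $O(nT)$ with BCP.
\end{proposition}

\begin{proof}
The \emph{consequences} of a set of literals are its members and, if BCP is used, all literals obtained from them by unit propagation. The set is \emph{dead} if its consequences are contradictory or falsify an input clause. A \emph{plan} for a set $\alpha$ is a binary tree in which each inner node has a variable $v$, a left edge $\lnot v$ and a right edge $v$, such that $\alpha$ together with any full branch is dead. It is also a plan for any set whose consequences include $\alpha$.

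The refutation gives a plan for $\emptyset$ with $T$ inner nodes. Choose a plan for $\emptyset$ with the fewest inner nodes. Among these, minimize the sum over inner nodes of the number of left edges above the node. By minimality, the branch leading to an inner node is not dead, and its consequences do not assign the variable of that node. So the solver can follow the plan from left to right, backtracking exactly at the leaves, provided that it skips no flip and that NCB deletes nothing.

We prove these two conditions by induction along the traversal, together with a third. If the solver has finished a subtree $Q$ and returned to the level of its incoming edge with clause $C$, then $Q$ is a plan for the set $\lnot C$ of negated literals of $C$.

For a leaf, $C$ comes from an input clause by resolving with parents of propagation steps, so $\lnot C$ is dead. Now let $Q$ have root $v$ and subtrees $Q_0,Q_1$, which return $C_0,C_1$. Each $C_b$ mentions $v$, since otherwise $Q_b$ could replace $Q$ in the plan. In particular, $v$ is flipped. The tree $Q$ is a plan for the negation of the resolvent of $C_0$ and $C_1$, and resolving with parents of propagation steps preserves this property.

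Finally, suppose that NCB deletes a level when $v$ is flipped. Let $a$ be the node at which the last left edge above $Q$ begins. Then $C_0$ has no variable in the block of $a$. So $Q_0$ is a plan for $\lnot v$ together with the branch leading to $a$. Replace $Q$ by $Q_1$, and insert a node $v$ directly above $a$, with left subtree $Q_0$ and right child $a$. The result is a plan with the same number of inner nodes and a smaller sum, a contradiction.

With BCP, at most $n$ propagation steps occur initially and in each of the at most $2T$ rounds.
\qed
\end{proof}

\subsection{CDB with Free Values}

The next bound is the usual recursion on the smaller subtree~\cite{EH,BP96}, applied to our solver.

\begin{proposition}\label{p:free}
If values are chosen freely, SSS+BCP+CDB, with or without NCB, has an invocation of size at most $n(n+1)^{\log_2(T+1)}$.
\end{proposition}

\begin{proof}
Let $\alpha$ be a saturated trail under which the formula has a DLL tree with fewer than $2^{r+1}$ leaves. Necessarily $r\ge1$. We describe a procedure that asserts a literal in one of the blocks of $\alpha$ after at most $f(r)$ dead ends, where $f(0)=0$.

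Decide the root variable of a smallest such tree, with the value that leads to the smaller subtree. As long as the new block exists and the trail is saturated, call the procedure with $r-1$. Each call either extends the new block or completes our task. A dead end in the new block also completes it. Hence $f(r)\le nf(r-1)+1$.

At most $n$ calls with $r=\lfloor\log_2(T+1)\rfloor$ lead to a dead end in block 0. The total is at most $1+n+\dots+n^r\le(n+1)^r$ dead ends, and each is reached after at most $n$ further decisions.
\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

The equivalence of DLL and SSS+CDB cannot be extended to a fixed polarity, even up to a polynomial. The same is true of the tree-like solver, whose best negative invocation can be exponentially longer than the worst invocation of DLL+BCP. In both examples the cost comes from backward pruning: the solver discards derivations that it must later rebuild. By renaming literals, the bounds apply to any preferred values that are fixed before the formula is chosen. They say nothing about preferred values tailored to the formula, or about solvers that record clauses.

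Three questions remain. Does negative SSS+NCB+CDB, without BCP, p-simulate DLL? Does the tree-like solver do so under phase saving or random values? Can the exponent $\sqrt n$ in Proposition~\ref{p:main} be raised to $n$?

\end{document}
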